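# The Power of an Overfitted Classifier: Exact Theory for the In-Sample Classification Permutation Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Classification Permutation Test (CPT) checks covariate balance by comparing a classifier's in-sample accuracy with its accuracy on permuted treatment labels. The existing theory of its power concerns out-of-sample accuracy instead. We determine the power of the in-sample test, with logistic regression, for two Gaussian samples of equal size when the number of covariates is a fraction $\kappa$ of the sample size $n$. For every $\kappa<1/2$ the test detects mean differences of the optimal order $n^{-1/4}$, and we find its limiting power function. As $\kappa$ approaches $1/2$ the classifier fits pure noise almost perfectly, yet the test retains 90% of the signal-to-noise ratio of Hotelling's test. Above $1/2$ it has no power. The proof rests on an exact finite-sample formula for the distribution of a logistic regression fit. This formula also yields central limit theorems for the training error and the deviance, at every signal strength below the separation threshold.

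## 1 Introduction

A claim of as-if random assignment is usually defended by showing that the covariates do not predict treatment. Gagnon-Bartsch and Shem-Tov (2016), henceforth GS, turned this into a test. They fit a classifier, record the fraction of the training data that it classifies correctly, and compare this fraction with those obtained after permuting the labels and refitting.

Validity is automatic, but power is not. GS prove consistency for a cross-validated variant, assuming that the classifier beats chance by a fixed margin. They leave the in-sample test, which is their default, unanalyzed, and they note that it is powerless for a classifier that interpolates. Practice lies between the extremes of no overfitting and interpolation. One of their examples fits 206 coefficients to 1,003 units.

This paper determines what overfitting costs. Near the limit of detection, a real imbalance raises the in-sample accuracy by order $n^{-1/2}$, while overfitting raises it by a constant. We therefore need the fluctuations of a discontinuous function of a high-dimensional estimator that has no closed form, both under sampling and under permutation.

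Classifiers were proposed for two-sample testing by Friedman (2004); see also Ojala and Garriga (2010) and Lopez-Paz and Oquab (2017). The closest result to ours is due to Kim, Ramdas, Singh and Wasserman (2021). In the Gaussian model studied here, they compute the power of linear discriminant analysis evaluated on a held-out sample. Gerber, Han and Polyanskiy (2023) obtain minimax rates, also with a held-out sample. Rosenblatt et al. (2021) compare accuracy tests by simulation.

First-order limits for high-dimensional logistic regression are known (Sur and Candès, 2019; Candès and Sur, 2020; Mai, Liao and Couillet, 2019; Deng, Kammoun and Thrampoulidis, 2022). They do not resolve the scale $n^{-1/2}$. Our starting point is the Kac–Rice formula. Skovgaard (1990) used formulas of this type for the densities of estimators. Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025) used it, to exponential accuracy, for high-dimensional empirical risks. We evaluate it exactly.

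We make four contributions. (1) We find the exact joint distribution of the fitted values of a logistic regression with Gaussian noise covariates. (2) We deduce a central limit theorem for averages of functions of these values, with or without a signal, and without requiring continuity. (3) We find the limit of the permutation distribution. (4) We obtain the local power of the in-sample CPT, and show that it does not degenerate as the classifier approaches interpolation.

Section 2 states the main theorem and Section 3 develops the theory behind it. Section 4 concludes. The proofs are in Appendix A.

## 2 Overview of the Results

There are $n$ units, half of them treated ($T_i=1$). The covariate vectors $Z_i\in\mathbb R^p$ are independent. Their distribution is $N(\mu_1,\Sigma)$ in the treatment group and $N(\mu_0,\Sigma)$ in the control group, where $\Sigma$ is unknown and nonsingular. We measure imbalance by
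$$\Delta^2=(\mu_1-\mu_0)'\Sigma^{-1}(\mu_1-\mu_0).$$
All of these parameters may depend on $n$.

We fit a logistic regression of $T$ on $Z$, with an intercept, by maximum likelihood. Let $S$ be the fraction of units classified correctly. If a hyperplane separates the groups, we set $S=1$. The $P$-value is the fraction of permutations of $T$ whose refitted accuracy is at least $S$, and the CPT rejects when it is at most $\alpha\in(0,1)$.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1.** *Suppose that $p/n\to\kappa$.*

*(a) If $0<\kappa<1/2$ and $n\Delta^2/(4\sqrt{2p})\to t\in[0,\infty)$, then the power of the CPT converges to*
$$\Phi\big(\rho(\kappa)\,t-z_\alpha\big),$$
*where $\rho$ is given by (7) and (8) below.*

*(b) The function $\rho$ is continuous and strictly positive on $(0,1/2)$, and*
$$\lim_{\kappa\downarrow0}\rho(\kappa)=\frac1{\sqrt{\pi-1}},\qquad \lim_{\kappa\uparrow1/2}\rho(\kappa)=\frac2\pi .$$

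*(c) For each $\kappa\in(0,1/2)$ there is a $\Delta_0>0$ such that, among sequences with $\Delta\le\Delta_0$, the power tends to one if and only if $n^{1/4}\Delta\to\infty$.*

*(d) If $\kappa>1/2$, the power tends to zero for every sequence of alternatives.*

Other tests have limiting power of the same form, with a different coefficient of $t$. In the table below, the first and third rows are from Kim et al. (2021) and the second is from Bai and Saranadasa (1996).

| Test | $\kappa\downarrow0$ | $\kappa\uparrow1/2$ |
|---|---|---|
| Minimax test, $\Sigma$ known | 1 | 1 |
| Hotelling's test (coefficient $\sqrt{1-\kappa}$) | 1 | 0.707 |
| Held-out accuracy of discriminant analysis, $\Sigma$ known | 0.564 | 0.564 |
| In-sample CPT with logistic regression | 0.683 | 0.637 |

By part (b), $\rho$ is bounded away from zero on the whole interval. Overfitting therefore costs only a bounded factor up to the interpolation threshold. Near both ends of the interval the CPT is more powerful than the held-out test, even though the latter is given $\Sigma$.

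## 3 Theory

We first rewrite the regression in terms of margins (3.1) and give their exact distribution (3.2). We then derive the limiting distributions (3.3) and the power (3.4), and end with some comments (3.5).

### 3.1 Reformulation

Let $y^0_i=2T_i-1$ and $\lambda=\Delta/2$. Invertible affine transformations of the covariates do not change the fitted values. We may therefore assume that $\Sigma=I$ and that $Z_i$ has mean $(\lambda y_i^0,0,\dots,0)$.

Let $y$ be any permutation of $y^0$, and let $\gamma=y'y^0/n$ be its *overlap* with the observed labels. The *margin* $m_i$ is $y_i$ times the fitted log odds of unit $i$. Logistic regression on the labels $y$ minimizes $\sum_i\ell(m_i)$, where $\ell(m)=\log(1+e^{-m})$, over vectors of the form
$$m=Y\theta_Y+G\theta_G. \tag{1}$$
Here $Y$ has rows $Y_i=(y_i,x_i)$, with $x_i=y_iZ_{i1}\sim N(\lambda y_iy_i^0,1)$. The matrix $G$ holds the other $p-1$ signed covariates. It is standard Gaussian and independent of $Y$.

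For a measurable function $f$ of at most polynomial growth, put
$$S_f=\frac1n\sum_{i=1}^n f(m_i).$$
The choice $f(m)=1\{m>0\}$ gives $S$, and $f=-\ell$ gives the average log likelihood. We write
$$u(m)=-\ell'(m)=\frac1{1+e^m},\qquad d(m)=\ell''(m)=u(m)\{1-u(m)\}.$$

### 3.2 The Exact Distribution of the Fit

We describe the fit through a model for a single unit. Its parameter is $\eta=(a,\log r,\log c)$, where $a$ has one coordinate for each column of $Y$. For a unit with regressors $Y$ and margin $m$, define
$$s=\frac mr,\qquad v=c\,u(m),\qquad g=s-v-a'Y,\qquad b=\frac{rc\,d(m)}{1+rc\,d(m)}. \tag{2}$$
The map $m\mapsto g$ is an increasing bijection of the real line.

In the *single-unit model* we draw $g\sim N(0,1)$ independently of $Y$, solve for $m$, and then draw $B\sim\text{Bernoulli}(b)$. The density of $(m,B)$ is
$$\nu_\eta(m,B\mid Y)=r^{-1}\varphi(g)\,\{rc\,d(m)\}^B .$$

For $n$ units, let $A=[Y,s]$ and $I=\{i:B_i=1\}$. A subscript $I$ selects rows, and $\Pi_I$ is the projection onto the column space of $A_I$. Put
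$$J=\det(A_I'A_I)\,\big(\|v_{I^c}\|^2+\|\Pi_Iv_I\|^2\big).$$
If a smooth map $F$ has full rank on its zero set, $\delta(F(z))\,dz$ denotes surface measure on that set divided by the normal Jacobian of $F$.

**Proposition 1.** *In (1), let $Y$ be any fixed $n\times k$ matrix of rank $k$, and let $G$ be an $n\times q$ standard Gaussian matrix, with $q\ge2$ and $k+q<n$. When the minimizer exists, put $r=\|\hat\theta_G\|$ and $a=\hat\theta_Y/r$. One can adjoin random variables $c>0$ and $B\in\{0,1\}^n$ so that, on this event, $(\eta,m,B)$ has the sub-probability distribution*
$$2J\;\delta(Y'v)\,\delta(s'v)\,1\Big\{\sum_iB_i=k+q\Big\}\prod_{i=1}^n\nu_\eta(m_i,B_i\mid Y_i)\;dm\,d\eta. \tag{3}$$

*Proof.* See Appendix A.1. ∎

Apart from the weight $J$, the units are thus independent given $\eta$, subject to $k+2$ constraints. The number $q$ of noise covariates enters only through the required value of $\sum_i B_i$.

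### 3.3 Limiting Distributions

We now give $Y$ the distribution of a randomly chosen row in (1). That is, $Y=(y,x)$, where $y$ is a fair sign and, independently,
$$x\sim\tfrac{1+\gamma}2N(\lambda,1)+\tfrac{1-\gamma}2N(-\lambda,1).$$
The constraints in (3) correspond to four equations for $\eta\in\mathbb R^4$:
$$\mathbb E_\eta\,\Xi=0,\qquad \Xi=(Yv,\ sv,\ B-\kappa). \tag{4}$$
These are a form of the known first-order equations cited in Section 1. With $z_-=\max(-z,0)$, let
$$\kappa^*(\lambda,\gamma)=\min_a\mathbb E(g+a'Y)_-^2,$$
which is the analogue of the separation threshold of Candès and Sur (2020).

**Proposition 2.** *For $\kappa>0$, equation (4) has a solution if and only if $\kappa<\kappa^*(\lambda,\gamma)$. The solution is unique, and the Jacobian $\Lambda=\partial\,\mathbb E_\eta\Xi/\partial\eta$ is nonsingular there. Hence the solvable set is relatively open and the solution is smooth in $(\kappa,\lambda,\gamma)$. If $\lambda\gamma=0$, then $\kappa^*=1/2$, $a=0$, and $(r,c)$ depends only on $\kappa$.*

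*Proof.* See Appendix A.2. ∎

We call the solution for $\lambda\gamma=0$ the *null solution*. At any solution, define
$$\mu_f(\kappa,\lambda,\gamma)=\mathbb Ef(m),\qquad \psi_f=f(m)-\mu_f-\beta_f'\,\Xi,\qquad \sigma_f^2=\mathbb E\psi_f^2, \tag{5}$$
where $\beta_f$ solves $\Lambda'\beta_f=\nabla_\eta\mathbb E_\eta f(m)$. This choice makes $\mathbb E_\eta\psi_f$ stationary in $\eta$. We write $\mu_f^0(\kappa)$ and $\sigma_f^0(\kappa)$ for the values at the null solution.

**Proposition 3.** *Let $\kappa_n=(p+1)/n\to\kappa>0$ and $\lambda_n\to\lambda$. Suppose that the overlaps $\gamma_n$ are all equal to $\gamma=1$, or tend to $\gamma=0$, and that $\kappa<\kappa^*(\lambda,\gamma)$. Then the maximum likelihood estimate exists with probability tending to one, its norm converges in probability to a constant, and*
$$\sqrt n\,\{S_f-\mu_f(\kappa_n,\lambda_n,\gamma_n)\}\Rightarrow N(0,\sigma_f^2).$$

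*Proof.* See Appendix A.3. ∎

Proposition 3 averages over the covariates, whereas a permutation test holds them fixed. The next result closes this gap.

**Proposition 4.** *Let $\kappa_n\to\kappa\in(0,1/2)$ and $\lambda_n\to\lambda<\infty$. Given $Z$, the permutation distribution of $\sqrt n\{S_f-\mu_f^0(\kappa_n)\}$ converges weakly, in probability, to $N(0,\sigma_f^0(\kappa)^2)$.*

*Proof.* See Appendix A.4. ∎

### 3.4 Power

In this subsection all expectations are taken at the null solution. Put
$$\tau=c/2,\qquad V=\mathbb Ev,\qquad P=\mathbb E[bs^2],\qquad Q=\mathbb E[(1-b)v^2],\qquad R=\mathbb E[bsv].$$

**Proposition 5.** *Uniformly for $\kappa$ in compact subsets of $(0,1/2)$, as $\lambda\downarrow0$,*
$$\mu_f(\kappa,\lambda,1)=\mu_f^0(\kappa)+\frac{V\,\mathbb E[g\psi_f]}{\kappa}\,\lambda^2+O(\lambda^3). \tag{6}$$
*When $\sigma_f^0>0$, define*
$$\rho_f(\kappa)=\sqrt{\frac2\kappa}\;\frac{V\,\mathbb E[g\psi_f]}{\sigma_f^0}. \tag{7}$$
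*For the in-sample accuracy, $\mu_f^0=\Phi(\tau)$ and*
$$\psi_f=1\{g>-\tau\}-\Phi(\tau)-\tau\varphi(\tau)\,\frac{(P+R)(B-\kappa)+(P-R)\,sv}{2(PQ+R^2)}. \tag{8}$$
*The corresponding function $\rho=\rho_f$ has the properties stated in Theorem 1(b). For $f=-\ell$ we also have $\rho_f\to2/\pi$ as $\kappa\uparrow1/2$.*

*Proof.* See Appendix A.5. ∎

*Proof of Theorem 1.* Let $f=1\{m>0\}$. Then $\sigma_f^0>0$, because (8) has a jump in $g$. By Proposition 4, the $P$-value equals
$$1-\Phi\big(\sqrt n\{S-\mu_f^0(\kappa_n)\}/\sigma_f^0\big)+o_{\mathbb P}(1).$$
In part (a) we have $\sqrt n\,\lambda_n^2\to t\sqrt{2\kappa}$. By Proposition 3 and (6), the argument of $\Phi$ converges in distribution to $N(\rho t,1)$. This proves (a), and (b) is part of Proposition 5.

For (c), choose $\Delta_0$ so small that, for $\lambda\le\Delta_0/2$ and all ratios near $\kappa$, equation (4) is solvable and the remainder in (6) is at most half the quadratic term. Pass to a subsequence along which $\lambda_n$ converges and $\sqrt n\lambda_n^2$ has a limit in $[0,\infty]$. If the limit is infinite, the argument of $\Phi$ tends to infinity by Proposition 3. If it is finite, the limiting power is less than one by (a).

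For (d), the $Z_i$ are almost surely in general position. By Cover (1965), the fraction of the $2^n$ labelings that no hyperplane separates is $\mathbb P\{\text{Binomial}(n-1,1/2)>p\}$, which is exponentially small. Balanced labelings make up at least a fraction $1/(n+1)$ of all labelings. So all but a vanishing fraction of the permutations have accuracy one, and the $P$-value tends to one. ∎

### 3.5 Comments

Formula (8) shows why power survives overfitting. The indicator represents the noise of counting errors. The last term represents fluctuations in how well the data as a whole can be fitted. Near $\kappa=1/2$ there are few errors, and their number is very sensitive to how close the data are to being separable. The last term then dominates, and accuracy becomes as informative as the likelihood.

GS observe that the likelihood ratio test, with its usual chi-squared reference distribution, rejects too often in their high-dimensional example. Proposition 3 with $f=-\ell$ and $\lambda=0$ gives the correct limiting null distribution in the Gaussian model.

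Propositions 3 and 4 apply at every signal strength below the separation threshold. The restriction $\Delta\le\Delta_0$ in Theorem 1(c) arises because we have proved the deterministic inequality $\mu_f(\kappa,\lambda,1)>\mu_f^0(\kappa)$ only for small $\lambda>0$. For any larger $\lambda$ at which it holds, the same argument gives consistency.

## 4 Discussion

In-sample accuracy is a badly biased estimate of predictive accuracy, but it can still be a good test statistic. In the model studied here, permutation removes the bias, and what remains detects imbalance at the optimal rate for every ratio $p/n$ below the interpolation threshold. The loss of power at that threshold is abrupt.

Our power results assume Gaussian covariates, equal group sizes, and a difference in means. They do not cover interaction terms, random forests, or the cross-validated CPT. Proposition 1 does allow arbitrary labels and arbitrary fixed regressors, so it is also available for unequal groups and other kinds of signal.

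## A Appendix: Proofs

Throughout, $C$ denotes a finite positive constant that may change from line to line. For a vector or matrix, $\varphi$ denotes the product of the standard normal densities of its entries.

We use two facts about the single-unit model. Differentiating $v=c\,u(r(g+a'Y+v))$ gives
$$\partial_gv=-b,\qquad \partial_av=-bY,\qquad \partial_{\log r}v=-bs,\qquad \partial_{\log c}v=(1-b)v. \tag{9}$$
Gaussian integration by parts and the relation $s=g+a'Y+v$ then give
$$\mathbb E[gv]=-\mathbb Eb,\qquad \mathbb Ev^2=\mathbb E[sv]+\mathbb Eb-a'\mathbb E[Yv]. \tag{10}$$
In particular, $\mathbb Ev^2=-\mathbb E[gv]=\kappa$ at any solution of (4).

### A.1 The Exact Distribution

Let $X=[Y,G]$, $N=k+q$ and $D=\operatorname{diag}(d(m_i))$. The objective has gradient $-X'u$ and Hessian $H=X'DX$, which is almost surely positive definite. The gradient thus has at most one zero, and
$$\int\det H\;\delta(X'u)\,d\theta$$
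is the indicator that a minimizer exists. On this event the joint distribution of $(G,\hat\theta)$ is therefore
$$\det H\;\delta(X'u)\,\varphi(G)\,dG\,d\theta. \tag{11}$$

**Change of variables.** The event $\hat\theta_G=0$ has probability zero. Write $\theta_G$ in polar coordinates, and multiply $G$ on the right by an orthogonal matrix so that $\theta_G$ points along the first axis. This preserves every factor in (11), and the direction integrates to $2\pi^{q/2}/\Gamma(q/2)$.

Write $G=[\zeta,W]$, where $W$ has $q-1$ columns. Then $\zeta=s-Ya$. Passing from $(\theta_Y,r,\zeta)$ to $(a,\log r,m)$ contributes, with the polar factor, the Jacobian $r^{N-n}$. Column operations give
$$\det H=\det([A,W]'D[A,W]),\qquad \delta(X'u)=\delta(A'u)\,\delta(W'u).$$

The map $m\mapsto A'u$ has full rank at its zeros. Indeed, its gradients span the same space as the columns of $DY$ together with $u-Dm$. At a zero, $D^{-1}u$ is orthogonal to the columns of $DY$, while its inner product with $u-Dm$ is $u'D^{-1}u>0$.

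**Integrating out $W$.** The measure $\delta(W'u)\varphi(W)\,dW$ is $(2\pi\|u\|^2)^{-(q-1)/2}$ times the distribution of $q-1$ independent standard Gaussian vectors in $u^\perp$. By the Cauchy–Binet formula,
$$\det H=\sum_{|I|=N}d_I\det([A,W]_I)^2,\qquad d_I=\prod_{i\in I}d(m_i).$$
Terms in which $A_I$ is rank deficient vanish. For the others, let the $q-1$ columns of $O$ be an orthonormal basis for the orthogonal complement of the column space of $A_I$. Then
$$\det([A,W]_I)^2=\det(A_I'A_I)\det(O'W_I)^2.$$
The columns of the square matrix $O'W_I$ are independent centered Gaussian vectors with covariance $\mathrm{Id}-O'u_Iu_I'O/\|u\|^2$. Hence
$$\mathbb E\det(O'W_I)^2=(q-1)!\Big(1-\frac{\|O'u_I\|^2}{\|u\|^2}\Big)=(q-1)!\,\frac{\|u_{I^c}\|^2+\|\Pi_Iu_I\|^2}{\|u\|^2}.$$

Let $J_I(u)$ denote $J$ with $u$ in place of $v$. We have shown that $(a,\log r,m)$ has the distribution
$$C_q\sum_{|I|=N}r^{N-n}d_I\,J_I(u)\,\|u\|^{-(q+1)}\varphi(s-Ya)\,\delta(A'u), \tag{12}$$
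where
$$C_q=\frac{2\pi^{q/2}(q-1)!}{\Gamma(q/2)\,(2\pi)^{(q-1)/2}}.$$

**Adjoining $B$ and $c$.** Choose $I$ with probability proportional to its term in (12), and let $B$ be its indicator vector. Choose $c$ so that $c^2\|u\|^2$ is an independent $\chi^2_{q+1}$ variable. With $v=cu$, the conditional density of $\log c$ is
$$\frac{\|v\|^{q+1}e^{-\|v\|^2/2}}{2^{(q-1)/2}\,\Gamma((q+1)/2)}.$$

Multiply (12) by this density. On $\{A'u=0\}$ the vector $v$ is orthogonal to $s-Ya$, so $\varphi(s-Ya)e^{-\|v\|^2/2}=\varphi(s-v-Ya)$. Also $J_I(u)\delta(A'u)=c^{k-1}J_I(v)\delta(A'v)$. The powers of $r$ and $c$ combine to $r^{-n}(rc)^N$. By the duplication formula $\Gamma(q/2)\Gamma((q+1)/2)=2^{1-q}\sqrt\pi\,(q-1)!$, the constants combine to $2$. This is (3). ∎

### A.2 The Population Equations

Norms in this subsection are $L^2$ norms. No nonzero $\theta$ has $\theta'Y\ge0$ almost surely, so the minimum defining $\kappa^*$ is attained.

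**Necessity.** At a solution, every vector $\tilde a$ satisfies
$$\kappa=-\mathbb E[v(g+\tilde a'Y)]<\sqrt\kappa\,\|(g+\tilde a'Y)_-\|,$$
because $v>0$. Thus $\kappa<\kappa^*$.

**Existence.** We use a convex program in $L^2$, a device also used by Bellec and Koriyama (2023). Let $\kappa<\kappa^*$, and minimize $\mathbb E\ell(m)$ over
$$m=rg+\theta'Y+e,\qquad \|e\|\le r\sqrt\kappa .$$
Suppose that a minimizing sequence had $r+|\theta|\to\infty$. Divide by $r+|\theta|$ and take a weak limit. Since $\ell(m)\ge m_-$, the limiting margin is nonnegative. Hence $\|(rg+\theta'Y)_-\|\le r\sqrt\kappa$ for some $(r,\theta)\ne0$. This is impossible for $r=0$, and it contradicts $\kappa<\kappa^*$ for $r>0$. So a minimizer exists, by weak compactness and convexity.

The gradient of the objective is $-u(m)$. If $r=0$ at the minimizer, then $u$ is independent of $g$, and moving in the feasible direction $g+\sqrt\kappa\,u/\|u\|$ lowers the objective. So $r>0$, and we may write $m=r(g+a'Y+v)$ with $\|v\|\le\sqrt\kappa$.

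Optimality in $v$ gives $v=cu$ with $c=\sqrt\kappa/\|u\|$. Optimality in $a$ and $r$ gives $\mathbb E[Yv]=0$ and $\mathbb E[sv]=0$. By (10), $\mathbb Eb=\kappa$.

**Uniqueness.** Construct two solutions from the same $(g,Y)$, and mark the second with tildes. Then
$$\mathbb E[s\tilde v]=-\kappa+\mathbb E[v\tilde v]\le0,$$
and likewise $\mathbb E[\tilde sv]\le0$. It follows that $\mathbb E[(m-\tilde m)(u-\tilde u)]\ge0$. Since $u$ is strictly decreasing, $m=\tilde m$. The parameters can be recovered from $m$, because $c=\sqrt\kappa/\|u\|$, $\mathbb E[gm]=r(1-\kappa)$ and $a'Y=s-v-g$.

**The Jacobian.** For a single unit write $A=(Y,s)$ as a column vector, and put
$$M=\mathbb E[bAA'],\qquad \mathbf R=\mathbb E[bAv],\qquad Q=\mathbb E[(1-b)v^2].$$
The matrix $M$ is positive definite and $Q>0$.

Let a dot denote a derivative in $\eta$. At a solution, the derivatives of $\mathbb E[Yv]$, $\mathbb E[sv]$ and $\mathbb Ev^2$ are $\mathbb E[Y\dot v]$, $\mathbb E[s\dot v]+\mathbb E[v\dot v]$ and $2\mathbb E[v\dot v]$. By (10), replacing $\mathbb Eb$ with $\mathbb Ev^2$ does not change the Jacobian determinant. Using (9) and $\mathbb E[Av]=0$, we obtain
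$$|\det\Lambda|=2\left|\det\begin{pmatrix}-M&-\mathbf R\\-\mathbf R'&Q\end{pmatrix}\right|=2J^*,\qquad J^*=\det M\,(Q+\mathbf R'M^{-1}\mathbf R)>0. \tag{13}$$
The expectations are smooth in the parameters, by the formula for $\nu_\eta$ and its Gaussian tails. The implicit function theorem now gives openness and smoothness.

**Symmetries.** By uniqueness and the symmetry $y\mapsto-y$, the first coordinate of $a$ is zero. The same symmetry shows that the coefficient of $yv$ in $\psi_f$ is zero. The symmetry $x\mapsto-x$ shows that $r$, $c$ and $\mu_f$ are even in $\lambda$ and in $\gamma$.

If $\lambda\gamma=0$, then $Y$ is symmetric. In that case $a=0$ and the coefficient of $Yv$ in $\psi_f$ vanishes. The equations for $(r,c)$ no longer involve $Y$, and $\kappa^*=1/2$ by Jensen's inequality. ∎

### A.3 The Central Limit Theorem

Let $\eta_n$ solve (4) for $(\kappa_n,\lambda_n,\gamma_n)$. Apply Proposition 1 given $Y$, and then integrate over $Y$. The constraints become $\sum_i\Xi_i=0$, with $\kappa_n$ in place of $\kappa$. Densities of sums of the $\Xi_i$ are taken with respect to Lebesgue measure in the first three coordinates and counting measure in the last.

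**Lemma 1.** *Consider one unit with $y=\pm1$ and $x\sim N(\pm\lambda,1)$. Uniformly for $(\eta,\lambda)$ in a compact set, the covariance matrix of $\Xi$ is positive definite, and*
$$|\mathbb Ee^{i\omega'\Xi}|\le\min\big\{e^{-\min(|\omega|^2,1)/C},\ C|\omega|^{-1/4}\big\},\qquad\omega\in\mathbb R^3\times[-\pi,\pi].$$

*Proof.* Fix $x$ and a value of $B$, and use $u\in(0,1)$ as the variable of integration. The product $mu$ equals $F(u)=u\log\{(1-u)/u\}$, and
$$F''(u)=-\frac1{u(1-u)}-\frac1{(1-u)^2}\le-4 .$$
The density of $u$ is $\nu_\eta/d$. It vanishes at both endpoints. Its total variation and the integral of $|F'|$ against it are at most $Ce^{C|x|}$.

Consider a phase $\xi_1u+\xi_2F(u)$ with $|\xi|$ large. If $|\xi_2|\ge|\xi|^{1/2}$, we use van der Corput's lemma (Stein, 1993, Chapter VIII). It says that if the second derivative of the phase is at least $L$ in modulus, the integral is at most $CL^{-1/2}$ times the sum of the supremum and the total variation of the amplitude. If $|\xi_2|<|\xi|^{1/2}$, we integrate $e^{i\xi_1u}$ by parts, which gives the bound $Ce^{C|x|}(1+|\xi_2|)/|\xi_1|$.

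In both cases the integral is at most $Ce^{C|x|}|\xi|^{-1/4}$. Here $\xi=c(\omega_1y+\omega_2x,\ \omega_3/r)$, and averaging over the Gaussian variable $x$ proves the second bound.

The vector $(x,m,B)$ has full support and $F$ is not affine. So for $\omega\ne0$ in the stated range, $\omega'\Xi$ is not constant modulo $2\pi$. The remaining claims follow from this, from Taylor expansion at zero, and from compactness. ∎

By Fourier inversion, a sum of $j\ge13$ independent $\Xi_i$ has a continuous density bounded by $Cj^{-2}$.

**Localization.** Put $\eta=\eta_n+h/\sqrt n$. Let $\mathcal Q_{n,h}$ be the distribution of $n$ independent units from the single-unit model, with $y_i$ and the mean of $x_i$ as in (1). Define
$$\mathcal M_{n,h}=n^2\,\delta\Big(\sum_i\Xi_i\Big)\,\mathcal Q_{n,h},$$
where $\delta$ is an indicator in the last coordinate. Since $d\eta=n^{-2}dh$, the distribution (3) equals
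$$2\,n^{-4}J\;\mathcal M_{n,h}\,dh. \tag{14}$$

Integrating out any $j\ge13$ units replaces $\delta$ with the density of their sum, evaluated at minus the sum of the others. To see this, approximate $\delta$ by a narrow kernel. The densities are continuous, and their boundedness prevents mass from escaping to infinity.

Consequently, for bounded $h$, any event $E$ that involves at most half of the units satisfies
$$\mathcal M_{n,h}(E)\le C\,\mathcal Q_{n,h}(E). \tag{15}$$
In particular, the total mass of $\mathcal M_{n,h}$ is bounded.

The quantity $n^{-4}J$ is a function of the averages of $B_iA_iA_i'$, $B_iA_iv_i$ and $(1-B_i)v_i^2$. This function is continuous at $(M,\mathbf R,Q)$, where its value is $J^*$. Apply the law of large numbers and (15) to each half of the sample. It follows that $n^{-4}J\to J^*$ in $\mathcal M_{n,h}$-measure.

**The local limit.** Let $\Psi=n^{-1/2}\sum_i\psi_{f,i}$, with $\mu_f$ and $\beta_f$ computed at $\eta_n$. On the constraint set,
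$$\Psi=\sqrt n\{S_f-\mu_f(\kappa_n,\lambda_n,\gamma_n)\}.$$
By stationarity, the mean of $\Psi$ under $\mathcal Q_{n,h}$ is $O(|h|^2/\sqrt n)$. Lyapunov's theorem gives, under $\mathcal Q_{n,h}$,
$$\Big(\Psi,\ n^{-1/2}\sum_i\Xi_i\Big)\Rightarrow(U_0,\ U+\Lambda h).$$
Here $(U_0,U)$ is a centered Gaussian vector whose distribution does not depend on $h$, and $U$ has a density $\varphi_U$. By the symmetries in A.2, the limiting mean of $\psi_f$ is the same for every unit. Hence $\operatorname{Var}U_0=\sigma_f^2$.

Let $\Psi^\circ$ be $\Psi$ with its first 13 terms omitted. By (15), $\Psi-\Psi^\circ\to0$ in $\mathcal M_{n,h}$-measure. For real $z$, Fourier inversion gives
$$\int e^{iz\Psi^\circ}d\mathcal M_{n,h}=(2\pi)^{-4}\int\mathbb E_{\mathcal Q_{n,h}}\exp\Big(iz\Psi^\circ+\frac{i}{\sqrt n}\,\omega'\sum_j\Xi_j\Big)\,d\omega,$$
where the last coordinate of $\omega$ ranges over $[-\pi\sqrt n,\pi\sqrt n]$.

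For a small fixed $\epsilon$ and $|\omega|\le\epsilon\sqrt n$, Taylor expansion bounds the integrand by $Ce^{-|\omega|^2/C}$. For larger $\omega$, each of the last $n-13$ factors has modulus at most $e^{-\epsilon^2/C}+C/\sqrt n$. The product of the moduli of the first 13 has integral $O(n^2)$, by Lemma 1. So this region is negligible, and dominated convergence gives
$$\int e^{iz\Psi}d\mathcal M_{n,h}\to\varphi_U(-\Lambda h)\,\mathbb E[e^{izU_0}\mid U=-\Lambda h].$$

**No mass lies elsewhere.** Restrict (14) to $|h|\le h_0$, and replace $n^{-4}J$ with $\min(n^{-4}J,2J^*)$. The resulting measure is dominated by (14). The integral of $e^{iz\Psi}$ against it converges to
$$2J^*\int_{|h|\le h_0}\varphi_U(-\Lambda h)\,\mathbb E[e^{izU_0}\mid U=-\Lambda h]\,dh=\mathbb E\big[e^{izU_0};\ |\Lambda^{-1}U|\le h_0\big],$$
where the equality uses (13).

At $z=0$ this limit tends to one as $h_0\to\infty$. Since (14) has total mass at most one, the part we removed is negligible. Thus the estimate exists with probability tending to one, $h$ is tight, and $\Psi\Rightarrow U_0$. Finally, $\|\hat\theta\|^2=r^2(1+|a|^2)$ converges in probability. ∎

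### A.4 The Permutation Distribution

Let $y$ be a uniformly random permutation of $y^0$, independent of $Z$. Its overlap is $O_{\mathbb P}(n^{-1/2})$. Since $\mu_f$ is smooth and even in $\gamma$, Proposition 3 shows that
$$\Psi(Z,y)=\sqrt n\{S_f-\mu_f^0(\kappa_n)\}\Rightarrow N(0,\sigma_f^0(\kappa)^2)$$
unconditionally. It suffices to prove that
$$\operatorname{Var}_Z\big(\mathbb E_y\,\Upsilon(\Psi)\big)\to0 \tag{16}$$
for every bounded smooth $\Upsilon$ with bounded derivative. As in Hoeffding (1952), we will compare two independent permutations.

The statistic $\Psi$ is linear in $f$. Moreover $\sigma_f^0\le C\{\mathbb Ef(m)^2\}^{1/2}$, because $\nabla_\eta\mathbb E_\eta f(m)$ is the covariance of $f(m)$ with the score of $\nu_\eta$. By approximation in $L^2$, we may therefore assume that $f$ is smooth with bounded derivative.

**A cutoff.** Let $X=[\mathbf 1,Z]$ and $s_+=\|X\|_{\rm op}/\sqrt n$. Let $s_-\sqrt n$ be the least singular value of $X_I$, minimized over sets $I$ of at least $(1-\epsilon_0)n$ rows.

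The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+z$ of $\sqrt N$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001). This bounds $s_+$. Apply the same fact to $Z_I$ after projecting out $\mathbf 1$ and $y^0_I$. For small $\epsilon_0$, a union bound over $I$ shows that $\|X_I\theta\|/\sqrt n$ is at least a constant times the norm of the slope coefficients in $\theta$. The triangle inequality then controls the intercept. So $s_+$ and $1/s_-$ are bounded by a constant with probability tending to one. By Proposition 3, so is $\|\hat\theta\|$.

Let $\chi(Z,y)\in[0,1]$ be a product of Lipschitz functions of $s_+$, $s_-$ and $\|\hat\theta\|$, set to zero if $\hat\theta$ does not exist. We choose it to equal one with probability tending to one, and to vanish unless $s_+$, $1/s_-$ and $\|\hat\theta\|$ are all at most a constant $K$.

When $s_+$ and $1/s_-$ are at most $K$, the Hessian satisfies
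$$H(\theta)\succeq (n/C)\,\mathrm{Id}\qquad\text{for all }\|\theta\|\le K, \tag{17}$$
because at most $\epsilon_0n$ coordinates of $X\theta$ exceed $K^2/\sqrt{\epsilon_0}$ in modulus.

A bounded limit of minimizers is a minimizer. So the support of $\chi$ lies in the open set on which $\hat\theta$ is a smooth function of $Z$, and $\chi\Upsilon(\Psi)$ is locally Lipschitz.

**Gradients.** Let $e=\{y-\tanh(X\hat\theta/2)\}/2$ be the vector of residuals. Differentiating $X'e=0$ gives
$$d\hat\theta=H^{-1}(dX'\,e-X'D\,dX\,\hat\theta).$$
By (17), $\|\nabla_Z\chi\|\le C/\sqrt n$.

Put $\xi=H^{-1}X'(yf'(m))$ and $\zeta=yf'(m)-DX\xi$, where $yf'(m)$ is a coordinatewise product. Then $\nabla_Z\Psi$ is the matrix
$$n^{-1/2}(\zeta\hat\theta'+e\,\xi') \tag{18}$$
with its intercept column deleted. On the support of $\chi$ we have $\|\hat\theta\|,\|\xi\|\le C$ and $\|\zeta\|,\|e\|\le C\sqrt n$.

Let tildes refer to a second, independent permutation. The Gaussian Poincaré inequality, $\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|^2$, gives
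$$\operatorname{Var}_Z\big(\mathbb E_y[\chi\Upsilon(\Psi)]\big)\le\frac Cn+C\,\mathbb E\big[\chi\tilde\chi\,|\langle\nabla_Z\Psi,\nabla_Z\tilde\Psi\rangle|\big]. \tag{19}$$
By (18), the inner product is bounded. It is also at most a sum of four terms of the form $C|\nu'\hat\theta|$ or $C|\nu'e|/\sqrt n$, where each $\nu$ is a unit vector determined by $(Z,\tilde y)$.

For fixed $\nu$ we have $\mathbb E(\nu'y)^2\le2$. The functions $\nu'\theta$ and $\nu'\tanh(X\theta/2)/\sqrt n$ are odd and $C$-Lipschitz in $\theta$. The next lemma therefore shows that (19) tends to zero, which proves (16).

**Lemma 2.** *Fix $Z$ with $s_+,1/s_-\le K$, and let $F$ be odd and $C$-Lipschitz. For every $\epsilon>0$,*
$$\mathbb P_y\{\|\hat\theta\|\le K,\ |F(\hat\theta)|\ge\epsilon\}\le \frac{C}{n\epsilon^4}.$$

*Proof.* The objective is
$$L_y(\theta)=\sum_i\log\{2\cosh(X_i\theta/2)\}-y'X\theta/2.$$
Let $L_\pm(y)$ be its minimum over $\{\|\theta\|\le K,\ \pm F(\theta)\ge\epsilon\}$. If these sets are empty there is nothing to prove. Since $L_+(y)=L_-(-y)$, the two minima have the same mean.

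Let $y^{ij}$ be $y$ with two entries exchanged. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives, for any function $L$ of the permuted labels,
$$\operatorname{Var}L\le\frac1n\sum_{i<j}\mathbb E\{L(y^{ij})-L(y)\}_+^2 .$$
If $\theta$ attains $L_\pm(y)$, then $L_\pm(y^{ij})-L_\pm(y)\le|X_i\theta|+|X_j\theta|$. Since $\|X\theta\|^2\le Cn$, we obtain $\operatorname{Var}L_\pm\le Cn$.

On the event in the lemma, one of the two minima equals $L_y(\hat\theta)$. By (17), the other is larger by at least $n\epsilon^2/C$. Chebyshev's inequality for $L_+-L_-$ completes the proof. ∎

### A.5 Power

#### A.5.1 The effect of a weak signal

Let $\gamma=1$. Integration by parts in $x$ gives $0=\mathbb E[xv]=\lambda\mathbb Ev-a_2\kappa$. Thus $a_2=\lambda V/\kappa+O(\lambda^2)$. By evenness, $(r,c)$ differs from its null value by $O(\lambda^2)$.

Regard the null $\psi_f$ as a fixed function of $(m,B)$, by freezing the factor $c/r$ in $sv=(c/r)\,m\,u(m)$. Its mean is still stationary in $(r,c)$, because $\mathbb E[m\,u(m)]=0$ at the null solution. Let $H(z,r,c)$ be its mean when $a'Y$ is replaced by a number $z$. The solution for $\lambda$ satisfies $\mathbb E[m\,u(m)]=0$ and $\mathbb EB=\kappa$, so
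$$\mu_f(\kappa,\lambda,1)-\mu_f^0(\kappa)=\mathbb E\,H(a_2x,r,c).$$

At the null solution, $H$ and its derivatives in $r$ and $c$ vanish. Also $\partial_zH=\mathbb E[g\psi_f]$ and $\partial_z^2H=\mathbb E[(g^2-1)\psi_f]$. The last quantity is zero, because $g^2-1$ is the score of $\nu_\eta$ for $\log r$ with $rc$ held fixed. The derivatives of $H$ grow at most polynomially in $z$, so Taylor expansion gives (6).

#### A.5.2 The formula for accuracy

From now on we work at the null solution. By (9) and (10), the gradients with respect to $(\log r,\log c)$ are
$$\nabla\mathbb Eb=(P-R,\ Q+R),\qquad \nabla\mathbb E[sv]=(-P-R,\ Q-R). \tag{20}$$
We have $m>0$ exactly when $g>-\tau$. So the mean accuracy is $\Phi(\tau)$, with gradient $(0,\tau\varphi(\tau))$. Solving for the coefficients in (5) gives (8). Continuity of $\rho$ follows from Proposition 2.

Integration by parts gives $\mathbb E[gsv]=V-\mathbb E[bv]-\mathbb E[bs]$. Also $\mathbb E[gB]=\mathbb E[bs]-\mathbb E[bv]$. Put $w=\tanh(m/2)$, so that $v=\tau(1-w)$. Substitution in (8) yields
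$$\frac{PQ+R^2}{\varphi(\tau)}\,\mathbb E[g\psi_f]=\tau P\Big\{\frac V2-\mathbb E[(1-b)vw]\Big\}+R^2+\tau R\Big\{\frac V2-\mathbb E[bs]\Big\}. \tag{21}$$

We will also use the inequality
$$v\ge\min(g_-,\tau). \tag{22}$$
It holds because $v\ge\tau$ when $s\le0$, and $v>\max(-g,0)$ when $s>0$.

#### A.5.3 Positivity

We show that $R$ and both expressions in braces in (21) are positive.

The variable $g+\tau=m/r+\tau w$ is an odd increasing function of $m$, and its distribution is $N(\tau,1)$. Hence the conditional mean of $\operatorname{sign}(m)$ given $|m|$ is $\varsigma=\tanh(\tau|g+\tau|)$. Therefore
$$\mathbb E[sv\mid|m|]=\tau|s|(\varsigma-|w|).$$
This has the sign of $K(|m|)$, where
$$K(z)=\tau^2\tanh(z/2)-(1/2-\tau/r)\,z .$$

The function $K$ is strictly concave on $(0,\infty)$ and vanishes at zero. It takes both signs, because $\mathbb E[sv]=0$. So it is positive up to some point $m^*$ and negative beyond it. This forces $\tau/r<1/2$, and hence
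$$c<r,\qquad K\le\tau^2 .$$
Since $b$ is a strictly decreasing function of $|m|$,
$$R=\mathbb E[\{b-b(m^*)\}\,sv]>0 .$$

Next, $\mathbb E[s\mid|m|]=|s|\varsigma$ increases with $|m|$, while $b$ decreases. Hence
$$\mathbb E[bs]\le\mathbb Eb\;\mathbb Es=\kappa V<V/2 .$$

It remains to prove that $\mathbb E[(1-b)vw]<V/2$. Suppose first that $\tau^2\le1/2$. Then
$$\frac{\mathbb E[vw\mid|m|]}{\mathbb E[v\mid|m|]}=|w|\,\frac{\varsigma-|w|}{1-\varsigma|w|}=|w|\tanh K(|m|)\le\tanh\frac12<\frac12 .$$
The claim follows, since $1-b\in(0,1)$ is a function of $|m|$.

Suppose next that $\tau^2>1/2$. Using $(1-b)\,dg=dm/r$ and dropping the negative part of the integral, we get
$$\mathbb E[(1-b)vw]\le\frac cr\,\varphi(0)\int_0^\infty u(1-2u)\,dm=\frac cr\,\varphi(0)(1-\log2)<\frac18 .$$
On the other hand, (22) gives
$$V\ge\int_0^{0.7}\Phi(-z)\,dz\ge\int_0^{0.7}(0.5-0.4z)\,dz>\frac14 .$$
Thus $\rho(\kappa)>0$ for all $\kappa\in(0,1/2)$.

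#### A.5.4 The limit as $\kappa\downarrow0$

Since $\mathbb Ev^2=\kappa$, inequality (22) forces $\tau\to0$. Then $|s-g|\le2\tau\to0$. The equation $\mathbb E[sv]=0$ says that $\mathbb E[s\tanh(rs/2)]=\mathbb Es=V$, and $V\to0$. Hence $r\to0$.

It follows that $v/\tau\to1$ and $b/(rc)\to1/4$, pointwise and boundedly. Therefore $\tau\sim V\sim\sqrt\kappa$, and $b/\kappa\to1$ pointwise and boundedly. Moreover $P\sim Q\sim\kappa$ and $R=O(\kappa^{3/2})$. So, in $L^2$,
$$\psi_f=1\{g>0\}-\frac12-\frac{\varphi(0)}2\Big(g+\frac{B-\kappa}{\sqrt\kappa}\Big)+o(1).$$

The variable $(B-\kappa)/\sqrt\kappa$ has variance tending to one, and its conditional mean given $g$ tends to zero uniformly. Thus
$$\mathbb E\psi_f^2\to\frac{\pi-1}{4\pi},\qquad \mathbb E[g\psi_f]\to\frac{\varphi(0)}2 .$$
By (7), $\rho\to1/\sqrt{\pi-1}$.

#### A.5.5 The limit as $\kappa\uparrow1/2$

Since $\mathbb E[g_-v]\ge-\mathbb E[gv]=\kappa$, we have
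$$\mathbb E(v-g_-)^2\le\tfrac12-\kappa\to0 .$$
As $v$ is a 1-Lipschitz function of $g$, it converges to $g_-$ pointwise and is bounded by $C+|g|$. Consequently $\tau\to\infty$, $V\to\varphi(0)$, and $sv=(g+v)v\to0$ in $L^2$.

By (9), $\mathbb E[b;\,g>0]\le\varphi(0)\,v|_{g=0}\to0$. Since $\mathbb Eb\to1/2$, it follows that $B-1\{g<0\}\to0$ in $L^2$.

We next show that the last term of (8) dominates. Let $\epsilon_\tau=\mathbb E[g^2;\,g<-1.4\tau]$. If $m<-1$, then $v>1.4\tau$, so $g<-1.4\tau$ and $v^2+|s|v\le g^2$. Therefore
$$Q\le\epsilon_\tau+\frac{c^2}r\,\varphi(0)\int_{-1}^\infty u^2\,dm,\qquad \mathbb E[|s|v;\,m<0]\le\epsilon_\tau+\frac cr\,\Phi(-\tau). \tag{23}$$
The second bound also applies to $R=-\mathbb E[(1-b)sv]$.

Because $\mathbb E[sv]=0$, the left side of the second bound equals $r^{-1}\mathbb E[mv;\,m>0]$. For each $g<0$ we have $v\to|g|$ and $u=v/c\to0$, so $m\to\infty$. By Fatou's lemma, $\mathbb E[mv;\,m>0]$ stays bounded away from zero. Since $c\,\Phi(-\tau)\to0$, we conclude that $1/r\le C\epsilon_\tau$. Now (23) gives
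$$\max(Q,R)\le C\tau^2\epsilon_\tau=o(\tau\varphi(\tau)).$$

The coefficient of $-(B-\kappa)$ in (8) is at least $\tau\varphi(\tau)/\{2\max(Q,R)\}$, and so it tends to infinity. Since $P,R>0$, the coefficient of $sv$ is no larger in modulus. Hence $\psi_f/\sigma_f^0\to\operatorname{sign}(g)$ in $L^2$, and
$$\rho\to2\,\varphi(0)\,\mathbb E|g|=\frac2\pi .$$

Finally, let $f=-\ell$. By (9), $\nabla\mathbb Ef=(r/c)(-R,Q)$. With (20), this gives
$$\psi_f=-\ell(m)+\mathbb E\ell(m)-\frac r{2c}\,(B-\kappa+sv).$$
We have $0\le(c/r)\,\ell(m)\le(c/r)\log2+c\,(g+\tau)_-$, and the right side tends to zero in $L^2$. So again $\psi_f/\sigma_f^0\to\operatorname{sign}(g)$, and $\rho_f\to2/\pi$. ∎
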